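# A Coupling Proof of Convergence for Observed Diffusion Processes with Lipschitz Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

A Controlled Diffusion Process that is sampled at intervals $\delta$ on a grid of width $h$ gives rise to a controlled Markov chain. Pareigis showed that this chain, suitably truncated, is locally consistent if $h/\delta\to0$, and deduced convergence of its value function from the weak convergence theory of Kushner and Dupuis. We prove both assertions directly. Chain and diffusion are driven by the same Wiener process, and one mean-square recursion compares their costs. We assume finitely many controls, bounded Lipschitz coefficients, uncontrolled and possibly degenerate noise, a bounded uniformly continuous cost, and a state space which the process does not leave. The convergence is uniform and holds for every positive discount. It extends to normal reflection in a box.

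## 1 Introduction

A learning controller sees a Controlled Diffusion Process (CDP) only at sample times, and it records only the grid cell which the process occupies. What it learns is the value function of a Markov chain. The main theorem of Pareigis ([1], 1996, Theorem 3) says that this function converges to the value function of the CDP, provided that the cells shrink faster than the sampling interval and that truncating long transitions hardly changes the first two moments. Regularity is left unspecified in [1]. We use the standard conditions listed in the abstract, and we assume no smoothness of the value function.

The proof in [1] checks local consistency and then quotes Kushner, Dupuis ([2], 1992). Their argument needs tightness, relaxed controls, identification of weak limits, and approximation of relaxed controls by ordinary ones. The alternative method of Barles, Souganidis ([3], 1991) needs a comparison principle for viscosity solutions. Closest to our subject is the work of Bayraktar, Kara ([4], 2023). They obtain error bounds for such chains without truncation, assuming nondegenerate noise and a large discount, and they quote Krylov's theorem on piecewise constant controls [5] in its improved form [6]. The sequel ([7], 2026) treats nondegenerate noise on the whole space and relies on weak convergence for the time discretization.

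The proof given here needs none of these results, nor the dynamic programming principle in continuous time. It uses moment bounds for Itô integrals and the discrete Bellman equation, and it rests on two observations. First, the hypotheses of [1] make a truncated step close to a step of the diffusion in mean square. Second, the chain can imitate any control by drawing its action according to the time which that control is expected to spend on each action.

The tools have been used before. The mean-square recursion is the classical one for numerical schemes, see Milstein [8] and Kloeden, Platen ([9], Section 9.6). Javeed, Milz ([10], 2026, Lemma 3.1) use it to compare two control problems in discrete time. Jia, Ouyang, Zhang ([11], 2025) prove pathwise convergence under uncontrolled noise when actions are sampled from a given randomized policy. Letting one controlled system follow another is the guide idea of Krasovskii and Subbotin, which Averboukh ([12], 2016) applies to Markov chain approximations.

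Section 2 collects short-time estimates for the diffusion. Section 3 transfers them to the observed process and states the theorem. The coupling is constructed in section 4 and applied to the value functions in section 5. Section 6 adds reflecting boundaries.

## 2 Controlled Diffusion Processes over a Short Time

Let $\xi$ solve

$$d\xi(t)=b(\xi(t),u(t))\,dt+\sigma(\xi(t))\,dw(t),\qquad \xi(0)=z\in\Omega\subset\mathbb R^n. \tag{1}$$

As in [2], a control $u$ is any progressively measurable process with values in $U$, on any filtered probability space for which $w$ is a Wiener process. Cost and value function are

$$J(z,u)=\mathbb E\int_0^\infty e^{-\beta t}r(\xi(t),u(t))\,dt,\qquad V(z)=\inf_u J(z,u). \tag{2}$$

Matrices carry the Frobenius norm. We assume:

**(A)** *$U$ is finite and $\beta>0$. For $a\in U$, the functions $b(\cdot,a)$ and $\sigma$ are bounded and Lipschitz on $\mathbb R^n$ with constant $L$, and $r(\cdot,a)$ is bounded and uniformly continuous. Solutions starting in $\Omega$ stay in $\Omega$.*

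The last condition is implicit in [1], where the horizon is infinite and the transition kernels live on $\Omega$. We do not need $\Omega$ to be bounded, so $\Omega=\mathbb R^n$ is allowed.

Let $\delta$ be the sampling interval, called $\Delta t$ in [1]. The symbols $O$ and $o$ refer to $\delta\to0$. They stand for deterministic bounds which are uniform in states, cells, controls and step numbers.

Since $b$ and $\sigma$ are bounded, the Burkholder inequality gives

$$\mathbb E|\xi(t)-z|^4=O(\delta^2),\qquad 0\le t\le\delta. \tag{3}$$

Hence $\mathbb E|f(\xi(t))-f(z)|^2=o(1)$ on $[0,\delta]$ for every bounded uniformly continuous $f$. Put

$$\pi(a)=\frac1\delta\,\mathbb E\int_0^\delta 1_{\{u(t)=a\}}\,dt,\qquad b(z,\pi)=\sum_a\pi(a)b(z,a),\qquad r(z,\pi)=\sum_a\pi(a)r(z,a).$$

Replacing $\xi(t)$ by $z$ under the integrals, and using the Itô isometry for (5), we get

$$\mathbb E[\xi(\delta)-z]=\delta\,b(z,\pi)+o(\delta), \tag{4}$$

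$$\mathbb E|\xi(\delta)-z-\sigma(z)w(\delta)|^2=o(\delta), \tag{5}$$

$$\mathbb E\int_0^\delta r(\xi(t),u(t))\,dt=\delta\,r(z,\pi)+o(\delta). \tag{6}$$

The same calculation applies on any interval of length $\delta$, conditionally on the past.

## 3 One Step of an Observed CDP

Let $\Omega$ be partitioned into cubic cells $A(x)$ of side $h$ with centers $x\in\Omega_h$. Cells may be cut by the boundary, since we use only that $A(x)$ contains $x$, has positive volume and has diameter at most $\sqrt n\,h$. Write $[z]$ for the center of the cell containing $z$.

**Definition 1** *Let $\eta$ solve (1) with the constant control $a$, starting at a point $Z$ which is uniform in $A(x)$ and independent of $w$. The observed process has transition probabilities and costs*

$$p^a(x,y)=\operatorname{prob}\{[\eta(\delta)]=y\},\qquad \rho(x,a)=\mathbb E\int_0^\delta r(\eta(t),a)\,dt. \tag{7}$$

*A truncation at radius $R$ is any transition matrix $\tilde p^a$ with $\tilde p^a(x,y)\ge p^a(x,y)$ for $|y-x|<R$ and $\tilde p^a(x,y)=0$ for $|y-x|>R$.*

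These are formulas (11) and (12) of [1]. The mass of the long transitions may be redistributed in any way. In particular they may be discarded and the rest renormalized, as in the algorithm of [1].

With $\gamma=e^{-\beta\delta}$, the value function $V_h$ of the truncated process is the unique bounded solution of the Bellman equation

$$V_h(x)=\min_{a\in U}\Big\{\rho(x,a)+\gamma\sum_y\tilde p^a(x,y)V_h(y)\Big\}. \tag{8}$$

**Definition 2** *A chain is locally consistent with (1) if its step from $x$ under $a$ has mean $\delta\,b(x,a)+o(\delta)$, covariance $\delta\,\sigma(x)\sigma(x)^T+o(\delta)$, and a length which tends to zero uniformly.*

The hypotheses of [1] on a sequence of discretizations are:

**(H)** *$\delta\to0$, $h/\delta\to0$ and $R\to0$. Mean and covariance of a step under $\tilde p^a$ differ by $o(\delta)$ from those under $p^a$.*

We show that the chain obeys the same three estimates as the diffusion.

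**Lemma 3** *Assume (A) and (H). For each $x$ and $a$ there is a random variable $Y=Y(x,a;w,\zeta)$ with law $\tilde p^a(x,\cdot)$, which is a function of $w|_{[0,\delta]}$ and an independent random seed $\zeta$, such that*

$$\mathbb E[Y-x]=\delta\,b(x,a)+o(\delta), \tag{9}$$

$$\mathbb E|Y-x-\sigma(x)w(\delta)|^2=o(\delta), \tag{10}$$

$$\rho(x,a)=\delta\,r(x,a)+o(\delta). \tag{11}$$

**Proof.** *Rounding.* The untruncated step $D=[\eta(\delta)]-x$ differs from $\eta(\delta)-Z$ by at most $2\sqrt n\,h=o(\delta)$. Apply (3)–(6) given $Z$, and use $|Z-x|\le\sqrt n\,h$. This proves (11), the bound $\mathbb E|D|^4=O(\delta^2)$, and (9), (10) with $D$ in place of $Y-x$.

*Truncation.* Put $D'=D$ if $|D|<R$. Otherwise draw $x+D'$ from the normalized excess $\tilde p^a(x,y)-p^a(x,y)1_{\{|y-x|<R\}}$. Then $Y=x+D'$ has the required law, and $\zeta$ consists of $Z$ and a random number for this draw. Now (9) follows from (H), and (10) will follow from

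$$\mathbb E|D-D'|^2=o(\delta). \tag{12}$$

Wherever $D'\ne D$ we have $|D'|\le R\le|D|$. Thus $|D-D'|^2\le4|D|^2\,1_{\{|D|\ge R\}}$. If $\sigma$ vanishes on $\Omega$, then $\mathbb E|D|^2=o(\delta)$, and (12) holds.

Otherwise fix $z\in\Omega$ with $\sigma(z)\neq0$. For the cell $x=[z]$, the variable $D/\sqrt\delta$ converges in law to the Gaussian vector $G=\sigma(z)w(1)$. By (H),

$$\mathbb E\,(|D|^2-R^2)^+\le\mathbb E|D|^2-\mathbb E|D'|^2=o(\delta).$$

If $R^2/\delta\le M$ along a subsequence, Fatou's lemma would give $\mathbb E(|G|^2-M)^+=0$. This is impossible because $G$ is unbounded. Hence $R^2/\delta\to\infty$, and for all cells

$$\mathbb E|D-D'|^2\le 4\,\mathbb E|D|^4/R^2=O(\delta^2/R^2)=o(\delta).\qquad\square$$

By (10) and the Cauchy–Schwarz inequality, $\mathbb E(Y-x)(Y-x)^T=\delta\,\sigma(x)\sigma(x)^T+o(\delta)$. By (9), centering changes this only by $O(\delta^2)$. Finally $|Y-x|\le R\to0$. This proves the first assertion of the theorem.

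**Theorem 4** *Assume (A) and (H). Then the truncated observed processes are locally consistent with (1), and*

$$\sup_{z\in\Omega}|V_h([z])-V(z)|\to0.$$

*The value functions of the untruncated processes converge in the same way.*

The convergence proof uses only (9)–(11). These hold without truncation too, by the rounding step, so the last assertion needs no separate argument.

## 4 Coupling by a Common Wiener Process

Let $t_k=k\delta$. We adjoin to the probability space two independent random seeds for each step. Those of step $k$ enter the filtration $(\mathcal F_t)$ at time $t_{k+1}$, and $w$ remains a Wiener process. Write $\mathbb E_k$ for expectation given $\mathcal F_{t_k}$.

A control $u$, with solution $\xi$ starting at $z$, and a chain $(X_k,a_k)$ form a *coupled pair* if they are related as follows.

---

0. **Initialize** $X_0:=[z]$. Then for $k=0,1,2,\dots$
1. **average** the control: $\pi_k(a):=\delta^{-1}\,\mathbb E_k\int_{t_k}^{t_{k+1}}1_{\{u(t)=a\}}\,dt$
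2. **draw** the action $a_k$ from $\pi_k$, using the first seed
3. **move** to $X_{k+1}:=Y\big(X_k,a_k;\,w(t_k+\cdot)-w(t_k),\,\zeta_k\big)$, using the second seed $\zeta_k$

---

Given $\mathcal F_{t_k}$, the action, the Wiener increments and $\zeta_k$ are independent. So $X_{k+1}$ has law $\tilde p^{a_k}(X_k,\cdot)$ given $\mathcal F_{t_k}$ and $a_k$.

A coupled pair can be built from either side.

**(I)** Given any control $u$, run the scheme above.

**(II)** Given a policy $\mathbf u:\Omega_h\to U$, generate the chain by step 3 with $a_k=\mathbf u(X_k)$, and put $u(t)=a_k$ on $[t_k,t_{k+1})$. This is a control, since $a_k$ is $\mathcal F_{t_k}$-measurable. Steps 1 and 2 hold because $\pi_k$ is the point mass at $a_k$.

**Lemma 5** *Assume (A) and (H). For every $T$, we have $\max_{t_k\le T}\mathbb E|X_k-\xi(t_k)|^2\to0$, uniformly over $z$ and all coupled pairs.*

**Proof.** Put $\xi_k=\xi(t_k)$, $e_k=X_k-\xi_k$ and $d_k=e_{k+1}-e_k$. Average (9), (10) over $a_k$ and compare with the conditional forms of (4), (5). The same vector $\pi_k$ occurs for chain and diffusion, so

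$$\mathbb E_kd_k=\delta\big(b(X_k,\pi_k)-b(\xi_k,\pi_k)\big)+o(\delta),$$

$$\mathbb E_k\big|d_k-(\sigma(X_k)-\sigma(\xi_k))(w(t_{k+1})-w(t_k))\big|^2=o(\delta).$$

Therefore $|\mathbb E_kd_k|\le L\delta|e_k|+o(\delta)$ and $\mathbb E_k|d_k|^2\le2L^2\delta|e_k|^2+o(\delta)$. Expand $|e_k+d_k|^2$ and use $2|e_k|\le1+|e_k|^2$. With $C=2L+2L^2+1$ we obtain, for small $\delta$,

$$\mathbb E_k|e_{k+1}|^2\le(1+C\delta)|e_k|^2+o(\delta). \tag{13}$$

Iteration gives $\mathbb E|e_k|^2\le e^{CT}\big(nh^2+T\cdot o(1)\big)$ for $t_k\le T$. $\square$

## 5 Application to the Value Functions

For a coupled pair let $J_h=\mathbb E\sum_k\gamma^k\rho(X_k,a_k)$ be the cost of the chain. We have $\delta\sum_k\gamma^k\to1/\beta$, and $e^{-\beta t}=\gamma^k(1+O(\delta))$ on $[t_k,t_{k+1}]$. Summing (11) and the conditional form of (6) over the steps gives

$$J_h-J(z,u)=\delta\sum_k\gamma^k\,\mathbb E\big[r(X_k,\pi_k)-r(\xi_k,\pi_k)\big]+o(1).$$

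The terms with $t_k\le T$ contribute $o(1)$, by Lemma 5 and because $r$ is bounded and uniformly continuous. The others contribute at most $2\sup|r|\,e^{-\beta T}\delta/(1-\gamma)$. As $T$ is arbitrary,

$$J_h=J(z,u)+o(1)\qquad\text{uniformly over $z$ and all coupled pairs.} \tag{14}$$

By (8),

$$\mathbb E\,V_h(X_k)\le\mathbb E\,\rho(X_k,a_k)+\gamma\,\mathbb E\,V_h(X_{k+1}).$$

Multiply by $\gamma^k$ and sum. This gives $V_h([z])\le J_h$, with equality if the actions attain the minimum in (8).

Construction (I) now yields $V_h([z])\le J(z,u)+o(1)$ for every control $u$, and hence

$$V_h([z])\le V(z)+o(1).$$

Construction (II), applied to a minimizing policy for (8), yields a control $u$ with

$$V(z)\le J(z,u)=V_h([z])+o(1).$$

Both errors are uniform in $z$. This completes the proof of Theorem 4. $\square$

**Remark.** One may also read the smoothness assumption of [1] as a condition on $V$. Suppose that $b$ and $\sigma$ are only bounded and uniformly continuous. Suppose also that $V$ extends to $\mathbb R^n$, bounded and uniformly continuous together with two derivatives, and solves $\min_a\{\mathcal L^aV-\beta V+r\}=0$ on $\Omega$, where $\mathcal L^a$ is the generator of (1). The estimates (9)–(11) remain valid for weak solutions, and local consistency follows as before. The classical verification argument then replaces the coupling. Taylor's formula gives

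$$\rho(x,a)+\gamma\,\mathbb EV(Y)=V(x)+\delta(\mathcal L^aV-\beta V+r)(x,a)+o(\delta).$$

So $V$ solves (8) up to $o(\delta)$, and contraction gives $\sup_{\Omega_h}|V_h-V|\le o(\delta)/(1-\gamma)\to0$.

## 6 Reflecting Boundaries

The server problem simulated in [1] is kept in a square by reflection. Local consistency fails at such a boundary, so this case lies outside the theorem. The coupling still applies.

Let $\Omega$ be a closed bounded box, and replace (1) by

$$d\xi=b(\xi,u)\,dt+\sigma(\xi)\,dw-d\ell. \tag{15}$$

Here $\ell$ is the continuous process of bounded variation which keeps $\xi$ in $\Omega$. It varies only at the boundary, in the direction of an outer normal. Picard iteration gives a unique strong solution, see Tanaka ([13], 1979).

By convexity, $\langle\xi-y,d\ell\rangle\ge0$ for all $y\in\Omega$. Thus reflection contributes nonpositive terms to Itô's formula for an even power of the distance from $\xi$ to a point of $\Omega$ or to a second solution.

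**Proposition 6** *Assume (A) and (H) for the reflected process (15) in a box. Then $\sup_{z\in\Omega}|V_h([z])-V(z)|\to0$.*

**Proof.** Itô's formula for $|\xi-z|^2$ and then for $|\xi-z|^4$ gives (3), and hence (6) and (11).

Construct $Y$ as in Lemma 3. The proof of (12) carries over in both cases. If $\sigma=0$ on $\Omega$, Itô's formula and (3) give $\mathbb E|D|^2=O(\delta^{3/2})$. Otherwise choose $z$ in the interior with $\sigma(z)\ne0$. From its cell the boundary is reached by time $\delta$ with probability $o(1)$, so $D/\sqrt\delta$ has the same Gaussian limit as before.

It remains to prove (13). Let $\eta$ be the solution on $[t_k,t_{k+1}]$ from which $X_{k+1}$ is obtained, and put $\varepsilon=X_{k+1}-\eta(t_{k+1})$. By (H) and (12),

$$\mathbb E_k\varepsilon=o(\delta),\qquad\mathbb E_k|\varepsilon|^2=o(\delta).$$

Since $w$ is a Wiener process even when all seeds are known from the start, Itô's formula applies to $f=\eta-\xi$:

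$$\mathbb E_k|f(t_{k+1})|^2\le\mathbb E_k|f(t_k)|^2+\mathbb E_k\int_{t_k}^{t_{k+1}}\Big(2\langle f,\,b(\eta,a_k)-b(\xi,u)\rangle+|\sigma(\eta)-\sigma(\xi)|^2\Big)dt.$$

Replace $\eta$ by $X_k$ and $\xi$ by $\xi_k$ on the right. This costs $o(\delta)$, by (3), $h=o(\delta)$ and the boundedness of $\Omega$. Both controls then average to $\pi_k$, so the right side is at most $(1+C\delta)|e_k|^2+o(\delta)$.

Finally, $e_{k+1}=f(t_{k+1})+\varepsilon$, and $\mathbb E_k|f(t_{k+1})-e_k|^2=O(\delta)$ by (3). The Cauchy–Schwarz inequality gives

$$\mathbb E_k\langle f(t_{k+1}),\varepsilon\rangle=\langle e_k,\mathbb E_k\varepsilon\rangle+\mathbb E_k\langle f(t_{k+1})-e_k,\varepsilon\rangle=o(\delta).$$

This proves (13). Lemma 5 and the proof in section 5 follow unchanged. $\square$

The proposition covers the dynamics of the server problem with any continuous running cost. It does not address the discontinuous boundary penalty used there.

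## 7 Discussion

Under (A), the theorem of [1] reduces to one observation about a single step and one recursion. The condition $h/\delta\to0$ makes the rounding error smaller than the drift of a step. The moment condition makes truncation negligible in mean square, because a nonzero Gaussian vector is unbounded. Since the noise is not controlled, a control acts over one step, up to negligible errors, only through its average $\pi_k$, which the chain reproduces by one random draw.

The argument exploits the fact that the chain is obtained by observing the diffusion. It does not replace the general theory of [2], which also treats arbitrary locally consistent chains, absorbing boundaries, and merely continuous coefficients without smoothness of $V$.
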